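\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\JTD}{\widehat J^{\,\mathrm{TD}}}
\newcommand{\JS}{\widehat J^{\,\mathrm{S}}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}

\title{Temporal-Difference Learning without Function Approximation in Continuous Time and Space: A Path Intersection Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

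\begin{document}
\maketitle

\begin{abstract}
We ask what remains of policy evaluation for diffusions when the function approximator is removed, that is, when the martingale loss and the martingale orthogonality conditions of Jia and Zhou are imposed on a fixed sample with ever finer step functions. The martingale loss then reproduces each episode's own return. For a scalar state, temporal-difference learning converges instead to a tuning-free estimator that averages values whenever two episodes meet. We prove that this limit is exactly unbiased, is the best unbiased estimator at every sample size, and learns the value at a point at the parametric rate, with variance asymptotic to the Cram\'er--Rao bound. In dimension two or more, an episode's own return is the only estimator whose mean-square error is within a constant factor of that of the return for all dynamics. For time-homogeneous problems with random termination the threshold moves. Up to dimension three, splicing episodes at their intersections gives an unbiased and asymptotically efficient estimator. From dimension four on, no unbiased estimator of the value at a point improves on the single return observed from that point, however many other episodes are available.
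\end{abstract}

\noindent\textbf{\textit{Keywords:}} Continuous time and space, policy evaluation, temporal difference, unbiased estimation, intersection local time.

\section{Introduction}

Policy evaluation (PE) is the task of learning the value function of a fixed policy from sample trajectories when the dynamics are unknown. For diffusions, \citet{JZ} derive the two classical families of PE methods from one fact: the current value plus the accumulated reward is a martingale. Minimizing their \emph{martingale loss} (ML) gives Monte Carlo regression. Solving their \emph{martingale orthogonality conditions} gives temporal-difference (TD) learning. In the population, either criterion identifies the value function once the approximating functions and the test functions are rich enough.

On a sample, both methods are run inside a parametric family, and it is the family that carries information from one episode to another. With discrete time and a continuous state this seems unavoidable. No state is visited twice, so with an unrestricted family both methods merely reproduce the observed returns. In continuous time, however, sample paths can \emph{meet}. This raises two questions. What do the two methods converge to when the sample is fixed and the family becomes arbitrarily rich? And can one episode help to evaluate another without any smoothing, and hence without any bias? The goal of this paper is to answer both.

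For finite Markov reward processes the benefit of TD is well understood. \citet{GO} obtain the best unbiased value estimator by conditioning the Monte Carlo estimator on the transition counts, and show that it is least-squares TD when the chain is acyclic. \citet{CR} compute the asymptotic variances of TD and Monte Carlo and explain the gap by the pooling of trajectories at common states. They note that the benefit can vanish when the state representation is too rich. See also \citet{PS}. These analyses rely on repeated visits to states of positive probability. For continuous states, \citet{FMWE} join nearby transitions into artificial trajectories, at the cost of a bias that is controlled by Lipschitz constants.

For diffusions, the analyses of TD by \citet{KB}, \citet{MZ} and \citet{Mou} work with a function class, and the statistical theory in the last of these balances approximation error against sampling error. \citet{NR} obtain efficient estimators of functionals of the invariant measure for $d\le3$ by regularizing with wavelet priors. For scalar ergodic diffusions, local time gives an unbiased and efficient estimator of the invariant density \citep{Kut}. To our knowledge, neither the approximation-free limit of TD nor the best unbiased value estimator has been identified for diffusions.

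Our main contributions are as follows. Throughout, one episode starts at the state to be evaluated and $n$ others start at random states.
\begin{enumerate}[(i)]
\item On a finite horizon we find the limits of ML and TD(0) as the mesh vanishes. ML reproduces the episode's own return. TD averages values at meetings. Its limit is the best unbiased estimator, for every $n$ and in every dimension.
\item For $d=1$ the TD limit has variance $O(1/n)$ and attains the Cram\'er--Rao bound asymptotically. For $d\ge2$ it is the own return, and no other estimator, biased or not, is always within a constant factor of that return in mean square.
\item For time-homogeneous problems we construct, for $d\le3$, a model-free and tuning-free estimator that is unbiased and asymptotically efficient. For $d\ge4$ the own return is the best unbiased estimator. The threshold is the one at which Brownian paths cease to intersect \citep{DEK}.
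\end{enumerate}

Several of our tools are classical. Exchanging the tails of two Markov paths at a meeting goes back at least to \citet{KM}, and \citet{Wer} resamples loop soups in a similar way. For intersection local time and the decomposition of Brownian paths at a typical intersection, see \citet{GHR} and \citet{LG}. Our optimality argument is that of \citet{LS}, applied to finite chains by \citet{GO}. We also use the projections of \citet{Hoe}, and a mixture argument in the spirit of \citet{RR}.

Section \ref{sec:setup} sets up the problem. Section \ref{sec:finite} treats the finite horizon, Section \ref{sec:homog} the time-homogeneous case, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Problem Formulation and Preliminaries}\label{sec:setup}

The state lives on the torus $\T^d$, with distance $|x-x'|$, and $W$ is a $d$-dimensional Brownian motion. We consider two settings.

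\medskip\noindent\textbf{Setting F (finite horizon).} The state follows $\dd X_t=b(t,X_t)\dd t+\sigma(t,X_t)\dd W_t$ until time $T$. We put $Y_t=(t,X_t)$ and $E=[0,T]\times\T^d$.

\medskip\noindent\textbf{Setting H (time-homogeneous).} The state follows $\dd X_t=b(X_t)\dd t+\sigma(X_t)\dd W_t$, and the episode terminates at rate $\rho(X_t)$. We put $Y_t=X_t$ and $E=\T^d$. There is no terminal reward: $h=0$.

\medskip
An \emph{episode} is a continuous path $\omega:[0,\zeta]\to E$, and $P_y$ is its law when started from $y\in E$. We write $Y_s$ and $\omega_s$ interchangeably. The return and the value function are
\[
G(\omega)=\int_0^\zeta r(\omega_s)\dd s+h(\omega_\zeta),\qquad J(y)=\E_y[G].
\]
Setting F is the main setting of \citet{JZ}. Setting H with constant $\rho$ gives their discounted value function.

\begin{assumption}\label{ass}
The functions $b,\sigma,\rho,r,h$ and the initial density $\nu$ on $\T^d$ are $C^\infty$. The $d\times d$ matrix $\sigma$ is everywhere invertible, and $\rho,\nu>0$.
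\end{assumption}

This assumption is in force throughout. The rewards $r,h$ are fixed, and a \emph{model} is a choice of the remaining coefficients. Constants $C,c>0$ may depend on the model.

Fix $x\in\T^d$, and let $o=(0,x)$ in Setting F and $o=x$ in Setting H. We wish to estimate $J(o)$. The data $\bo=(\omega^0,\dots,\omega^n)$ are independent, continuously observed episodes. Episode $0$ has law $P_o$. The others have initial density $\nu$, and we write $P_\nu$ for their law.\footnote{If all episodes start from $\nu$, conditioning on one initial state gives this set-up. Our results thus apply to every observed initial state.} An \emph{estimator} is a Borel function of $\bo$. It is \emph{unbiased} if it is integrable with mean $J(o)$ in every model. The Monte Carlo estimator $G^0=G(\omega^0)$ is unbiased. The estimators we construct use only the observed states and rewards.

The martingale of \citet{JZ}, and its predictable quadratic variation, are
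\[
M_t=\int_0^{t\wedge\zeta}r(Y_s)\dd s+J(Y_t)\one_{t<\zeta}+h(Y_\zeta)\one_{t\ge\zeta},
\qquad \langle M\rangle_t=\int_0^{t\wedge\zeta}q(Y_s)\dd s .
\]
Here $q=|\sigma^\top\nabla J|^2$ in Setting F and $q=|\sigma^\top\nabla J|^2+\rho J^2$ in Setting H. A superscript $k$ refers to episode $k$. The Green function $g$ and the occupation density $\mu$ are defined by
\[
\E_y\int_0^\zeta f(Y_s)\dd s=\int_E g(y,z)f(z)\dd z,\qquad
\E_\nu\int_0^\zeta f(Y_s)\dd s=\int_E \mu(z)f(z)\dd z .
\]
The functions $J,q,\mu$ are smooth, and $\mu$ is bounded away from zero. Our benchmark is the following Cram\'er--Rao bound.

\begin{proposition}\label{prop:cr}
Every unbiased estimator $U_n$ satisfies
\[
\Var(U_n)\ge\int_E\frac{g(o,z)^2q(z)}{g(o,z)+n\mu(z)}\dd z .
\]
Consequently $\liminf_{n\to\infty} n\Var(U_n)\ge V:=\int_E g(o,z)^2q(z)/\mu(z)\,\dd z$.
\end{proposition}

The constant $V$ is the diffusion counterpart of the asymptotic variance of tabular TD in \citet{CR}. By \emph{low dimension} we mean $d=1$ in Setting F, or $d\le3$ in Setting H. In low dimension $V<\infty$; see Lemma \ref{lem:green}.

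\section{Policy Evaluation without Function Approximation}\label{sec:finite}

This section concerns Setting F.

\subsection{Sectional approximation with a vanishing mesh}

Let $t_i=i\Delta t$ with $t_K=T$, and partition $\T^d$ into cubic cells of side $\varepsilon$. We use the sectional approximation of \citet[Section 6.2]{JZ}, with $J_K=h$ and with $J_0,\dots,J_{K-1}$ constant on each cell. The empirical orthogonality conditions of TD(0) read
\begin{equation}\label{eq:td}
\sum_{k=0}^n\one_B(X^k_{t_i})\Big[J_{i+1}(X^k_{t_{i+1}})-J_i(X^k_{t_i})+r(t_i,X^k_{t_i})\Delta t\Big]=0
\end{equation}
for all $i<K$ and all cells $B$. They determine $J_i$ on every occupied cell. Denote the resulting value $J_0(x)$ by $J^{\rm TD}_{\varepsilon,\Delta t}$. Minimizing the empirical martingale loss over the same class gives $J^{\rm ML}_{\varepsilon,\Delta t}$, the mean discretized return of the episodes that start in the cell of $x$.

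Say that episodes $k\neq l$ \emph{meet} at time $t$ if $X^k_t=X^l_t$. Define weights $w_t=(w^0_t,\dots,w^n_t)$ by $w_0=(1,0,\dots,0)$ and the following rule:
\begin{center}
\emph{whenever two episodes meet, both of their weights are replaced by their average.}
\end{center}
A pair that meets does so infinitely often, but repeating an average has no effect. By Lemma \ref{lem:polar}, the meeting times of different pairs almost surely form disjoint compact sets. Hence $w$ is a well-defined adapted process with finitely many jumps. Set
\begin{equation}\label{eq:limit}
\JTD=\sum_{k=0}^n\Big[\int_0^Tw^k_t\,r(t,X^k_t)\dd t+w^k_T\,h(X^k_T)\Big].
\end{equation}
If $d\ge2$, the same lemma shows that there are no meetings, so $\JTD=G^0$.

\begin{theorem}\label{thm:limit}
Fix $n$ and let $\varepsilon,\Delta t\to0$. The following limits hold in $L^2$.
\begin{enumerate}[(i)]
\item $J^{\rm ML}_{\varepsilon,\Delta t}\to G^0$.
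\item If $d\ge2$ or $\varepsilon/\Delta t\to0$, then $J^{\rm TD}_{\varepsilon,\Delta t}\to G^0$.
\item If $d=1$ and $\varepsilon/\Delta t\to\infty$, then $J^{\rm TD}_{\varepsilon,\Delta t}\to\JTD$.
\end{enumerate}
\end{theorem}

The critical cell size is thus $\Delta t$, far smaller than the distance $\sqrt{\Delta t}$ traveled in one step.

\subsection{Optimality among unbiased estimators}

\begin{theorem}\label{thm:umvu}
For all $d$ and $n$,
\begin{equation}\label{eq:mart}
\JTD-J(o)=\sum_{k=0}^n\int_0^Tw^k_{t-}\dd M^k_t .
\end{equation}
In particular $\JTD$ is unbiased. Moreover, $\E\,\ell(\JTD)\le\E\,\ell(U)$ in every model, for every unbiased estimator $U$ and every convex function $\ell$.
\end{theorem}

\begin{eg}
Take $d=n=1$ and $r=0$. Then $\JTD=h(X^0_T)$ if the two paths never meet, and $\JTD=\frac12[h(X^0_T)+h(X^1_T)]$ otherwise. If $\tau$ is the first meeting time, \eqref{eq:mart} gives
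\[
\Var(\JTD)=\Var(G^0)-\tfrac12\,\E\int_{\tau\wedge T}^Tq(Y^0_t)\dd t .
\]
No unbiased procedure extracts more from the second path.
\end{eg}

\subsection{Scalar states: the parametric rate}

Let $\JTD_t$ be the estimator of $J(t,X^0_t)$ obtained by applying \eqref{eq:limit} on $[t,T]$, with the weights restarted from $(1,0,\dots,0)$.

\begin{theorem}\label{thm:rate}
Let $d=1$. There is a constant $C$ such that, for all $n\ge1$,
\[
\Var(\JTD)\le\frac Cn,\qquad \E\int_0^T\big|\JTD_t-J(t,X^0_t)\big|^2\dd t\le\frac Cn .
\]
Moreover, $n\Var(\JTD)\to V$, and $\sqrt n\,(\JTD-J(o))$ converges in law to $N(0,V)$.
\end{theorem}

The second bound concerns the mean-square value error along an observed trajectory. For the returns that ML reproduces, this error does not depend on $n$. So on the same unrestricted function class, and with no regularization, one method is inconsistent while the other is efficient.

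\subsection{Vector states: no safe improvement on Monte Carlo}

For $d\ge2$, Theorem \ref{thm:umvu} says that unbiased estimators gain nothing from the other episodes. The obstruction is not confined to unbiased estimators.

\begin{theorem}\label{thm:adm}
Let $d\ge2$. For every $n$, every estimator $U$, every $\lambda\ge0$ and every model,
\[
\sup\Big\{\E'\big(U-J'(o)\big)^2-\lambda\Var'(G^0)\Big\}\ \ge\ \E\,(U-G^0)^2 ,
\]
where the supremum is over the models, marked by primes, that differ from the given one only in the drift. In particular, if $\E(U-J(o))^2\le\lambda\Var(G^0)$ in every model, then $U=G^0$ almost surely in every model.
\end{theorem}

Hence Monte Carlo is admissible under squared error when $d\ge2$. When $d=1$ it is dominated by TD, whose error is never larger and tends to zero. Theorem \ref{thm:adm} does not contradict the consistency of smoothing methods, because the supremum allows large drifts. It shows that for $d\ge2$ such methods can be safe only under prior restrictions on the dynamics. For $d=1$, TD needs none.

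\section{Extension to Time-Homogeneous Problems}\label{sec:homog}

In Setting H two episodes can share information if they visit the same point at \emph{different} times. Such pairs of times are not in general stopping times, so the argument behind \eqref{eq:mart} is unavailable. We replace it by a symmetry of the data. The construction covers both settings.

\subsection{Splicing episodes at their intersections}

Let $\mathcal D_j$ be the partition of $E$ obtained by cutting each coordinate range into $2^j$ equal parts. For two episodes $\omega,\omega'$ define a measure on $[0,\zeta]\times[0,\zeta']$ by
\[
\alpha_j(\dd s,\dd t)=\sum_{B\in\mathcal D_j}\frac{\one_B(\omega_s)\one_B(\omega'_t)}{|B|}\dd s\,\dd t .
\]
The \emph{intersection local time} $\alpha$ is the weak limit of $\alpha_j$, or zero if there is no limit. It is a function of the two paths alone, and it is carried by $\{(s,t):\omega_s=\omega'_t\}$.

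Let $\theta_s\omega$ denote the part of $\omega$ after time $s$. When $\omega_s=\omega'_t$, the \emph{splice} at $(s,t)$ exchanges the two futures. It produces $\tilde\omega$, which is $\omega|_{[0,s]}$ followed by $\theta_t\omega'$, and $\tilde\omega'$, which is $\omega'|_{[0,t]}$ followed by $\theta_s\omega$.

\begin{proposition}\label{prop:splice}
In low dimension, let $P,P'\in\{P_o,P_\nu\}$. Under $P\otimes P'$, the measures $\alpha_j$ converge weakly almost surely, and the total mass of $\alpha$ is square integrable. The measure $P(\dd\omega)P'(\dd\omega')\alpha(\dd s,\dd t)$ is invariant under the involution $(\omega,\omega',s,t)\mapsto(\tilde\omega,\tilde\omega',s,t)$.
\end{proposition}

We can therefore generate new data sets with the correct law without knowing the model. Let $\alpha^{kl}$ be the intersection local time of episodes $k<l$, and let $A(\bo)$ be the sum of their total masses. Consider the Markov chain on data sets that stays put if $A(\bo)=0$ and otherwise moves as follows.
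\begin{itemize}
\item Draw $(k,l,s,t)$ with law $\alpha^{kl}(\dd s,\dd t)/A(\bo)$, and splice episodes $k$ and $l$ at $(s,t)$ to obtain $\tilde\bo$.
\item Move to $\tilde\bo$ with probability $\min\{1,A(\bo)/A(\tilde\bo)\}$, and otherwise stay at $\bo$.
\end{itemize}
Let $\mathsf P$ be its transition operator. The \emph{splicing estimator} is the long-run mean return of the episode that starts at $o$:
\[
\JS=\limsup_{N\to\infty}\frac1N\sum_{i=0}^{N-1}(\mathsf P^iG^0)(\bo).
\]

\subsection{The critical dimension}

\begin{theorem}\label{thm:splice}
In low dimension, $\JS$ is unbiased and $\Var(\JS)\le\min\{\Var(G^0),C/n\}$ for all $n\ge1$. Moreover,
\begin{equation}\label{eq:lin}
\sqrt n\,\big(\JS-J(o)\big)-\frac1{\sqrt n}\sum_{k=1}^n\int_0^\infty\frac{g(o,Y^k_t)}{\mu(Y^k_t)}\dd M^k_t\longrightarrow0\quad\text{in }L^2 .
\end{equation}
Hence $n\Var(\JS)\to V$, and $\sqrt n\,(\JS-J(o))$ converges in law to $N(0,V)$.
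\end{theorem}

In the language of \citet{JZ}, the sum in \eqref{eq:lin} is the orthogonality condition with the test function $g(o,Y_t)/\mu(Y_t)$. This test function depends on the model. Splicing achieves its variance without estimating it.

\begin{theorem}\label{thm:four}
In Setting H with $d\ge4$, we have $\E\,\ell(G^0)\le\E\,\ell(U)$ in every model, for every $n$, every unbiased estimator $U$ and every convex function $\ell$.\footnote{It matters here, and in Proposition \ref{prop:cr}, that the termination rate is unknown. If $\rho$ were a known constant, $\zeta-1/\rho$ could serve as a control variate.}
\end{theorem}

There is thus no intermediate rate. The best variance of an unbiased estimator is $(V+o(1))/n$ in dimension three, and it is exactly $\Var(G^0)$ for every $n$ in dimension four.

\section{Conclusions}\label{sec:concl}

The martingale loss and the orthogonality conditions identify the same function in the population, but they behave very differently on a sample once the approximator is removed. The first memorizes the returns. The second, on a finite horizon, pools exactly the information that can be pooled without bias. That information suffices for efficiency when paths meet, and there is none when they do not.

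Our results assume periodic, smooth and nondegenerate coefficients, and they let the mesh vanish before $n$ grows. We have not bounded the running time of the splicing chain. It would be useful to have joint rates in $(n,\varepsilon,\Delta t)$, and to know whether Theorem \ref{thm:adm} has an analogue in Setting H for $d\ge4$.

\section*{Appendix A: A Summary of the Results}

\begin{center}
\begin{tabular}{llll}
\toprule
Setting & Dimension & Best unbiased variance & Attained by\\
\midrule
Finite horizon & $d=1$ & $(V+o(1))/n$ & limit of TD(0), for every $n$\\
Finite horizon & $d\ge2$ & $\Var(G^0)$ & Monte Carlo, for every $n$\\
Time-homogeneous & $d\le3$ & $(V+o(1))/n$ & splicing, as $n\to\infty$\\
Time-homogeneous & $d\ge4$ & $\Var(G^0)$ & Monte Carlo, for every $n$\\
\bottomrule
\end{tabular}
\end{center}

\section*{Appendix B: Proofs of Statements}

Besides standard stochastic calculus, we use the following published facts.
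\begin{enumerate}[(F1)]
\item \citep{Fri,Aro}. Over elapsed times $s$ in a bounded interval, the transition density of $X$, killed or not, lies between $cs^{-d/2}e^{-C|x-x'|^2/s}$ and $Cs^{-d/2}e^{-c|x-x'|^2/s}$. Its first derivatives in the final time and position obey the upper bound multiplied by $s^{-1}$. In Setting H it follows that the killed density and its gradient are at most $Ce^{-cs}$ for $s\ge1$.
\item \citep{Bla}. Let $\Lambda$ be a Borel map between standard Borel spaces. A real Borel function that is constant on the fibers of $\Lambda$ is $\sigma(\Lambda)$-measurable.
\item \citep{Kre}. If a Markov operator has an invariant probability measure, its Ces\`aro averages applied to an $L^2$ function converge, almost surely and in $L^2$, to the orthogonal projection onto its fixed functions.
\item \citep[Theorem 8.7]{Mat}. If $\kappa>0$, a compact set of finite $\kappa$-dimensional Hausdorff measure carries no nonzero finite measure $\eta$ with $\iint|y-z|^{-\kappa}\eta(\dd y)\eta(\dd z)<\infty$.
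\end{enumerate}

\subsection*{Proof of Proposition \ref{prop:cr}}
\begin{proof}
We may assume $\Var(U_n)<\infty$. Let $\varphi$ be smooth on $E$, and put $S=\sum_k\int\varphi(Y^k_t)\dd M^k_t$. For small $|\eta|$, replace $b$ by $b+\eta\varphi\sigma\sigma^\top\nabla J$ and, in Setting H, replace $\rho$ by $\rho(1-\eta\varphi J)$. This is again a model. By Girsanov's theorem its likelihood ratio $Z_\eta$ is the stochastic exponential of $\eta S$.

The martingale defining $S$ has at most $n+1$ jumps, all bounded. Its bracket and the compensator of its jumps are bounded by $C\sum_k\zeta^k$, and the lifetimes have exponential tails. Hence $(Z_\eta-1)/\eta\to S$ in $L^2$. Differentiating $\E[(U_n-G^0)Z_\eta]=0$ at $\eta=0$ gives
\[
\E[U_nS]=\E[G^0S]=\int g(o,z)\varphi q\,\dd z,\qquad\text{while}\qquad \E S^2=\int\big(g(o,z)+n\mu\big)\varphi^2q\,\dd z .
\]
Apply the Cauchy--Schwarz inequality, and let $\varphi$ converge boundedly and almost everywhere to $g(o,\cdot)/(g(o,\cdot)+n\mu)$. The last assertion follows by monotone convergence.
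\end{proof}

\subsection*{Proof of Theorem \ref{thm:limit}}
We first rule out coincidences of codimension two or more.

\begin{lemma}\label{lem:polar}
In Setting F the following holds almost surely. If $d\ge2$, no two episodes meet. If $d=1$, two different pairs, overlapping or not, never meet at the same time.
\end{lemma}
\begin{proof}
Extend the coefficients to $[0,T+1]$. Suppose that $j\in\{2,3\}$ episodes coincide at a stopping time $\tau\le T$, and let $\varepsilon^2\le s\le1$. Given $\f_\tau$, their positions at time $\tau+s$ are independent and identically distributed. Their common law gives mass at least $1/2$ to a union of at most $C(\sqrt s/\varepsilon)^d$ cells. By Jensen's inequality,
\begin{equation}\label{eq:share}
\p(\text{the $j$ episodes share a cell at time }\tau+s\mid\f_\tau)\ge c\,(\varepsilon/\sqrt s)^{d(j-1)} .
\end{equation}
If $d\ge2$, specify one pair and put $\kappa=d$. If $d=1$, specify two different pairs and put $\kappa=2$. Let $\tau$ be the first time at which all specified pairs meet. Let $\Omega_t$ be the event that each specified pair shares a cell at time $t$. Episodes $1,\dots,n$ have bounded densities, so $\p(\Omega_t)\le C\varepsilon^\kappa$. With \eqref{eq:share},
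\[
C\varepsilon^\kappa\ge\int_0^{T+1}\p(\Omega_t)\dd t\ge c\,\p(\tau\le T)\,\varepsilon^\kappa\int_{\varepsilon^2}^1s^{-\kappa/2}\dd s .
\]
The last integral diverges as $\varepsilon\to0$, so $\p(\tau\le T)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
All the estimators are uniformly bounded, so convergence in probability suffices. Part (i) holds because the initial states are almost surely distinct.

Let $\mathsf A_i$ be the matrix acting on $\mathbb R^{n+1}$ that averages the coordinates of the episodes sharing a cell at time $t_i$. Put $w^{(i)}=w_0\mathsf A_0\cdots\mathsf A_i$. Solving \eqref{eq:td} backward gives
\begin{equation}\label{eq:disc}
J^{\rm TD}_{\varepsilon,\Delta t}=\sum_{k=0}^n\Big[\sum_{i<K}w^{(i)}_k\,r(t_i,X^k_{t_i})\Delta t+w^{(K-1)}_kh(X^k_T)\Big].
\end{equation}
If $d\ge2$, Lemma \ref{lem:polar} shows that all $\mathsf A_i$ are the identity for small $\varepsilon$. In any dimension, the probability that some $\mathsf A_i$ is not the identity is at most $Cn^2\varepsilon T/\Delta t$. This proves (ii). Now let $d=1$ and $\varepsilon/\Delta t\to\infty$.

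\emph{Step 1: meetings are detected.} Fix a pair of episodes and an interval $(a,a')\subset[0,T]$. We claim that the probability that the pair meets in $(a,a')$, but shares a cell at no grid time in $(a,a')$, tends to zero.

Let $\eta\in(0,1)$ and let $\tau$ be a stopping time at which the pair meets. We work conditionally on $\f_\tau$, on the event $\{\tau+\eta<a'\}$. Let $N$ count the grid times in $(\tau+\eta/2,\tau+\eta]$ at which the pair shares a cell, and put $L=\varepsilon\sqrt\eta/\Delta t$. For fine meshes, \eqref{eq:share} gives $\E N\ge cL$. By (F1), given $\f_{t_i}$, the pair shares a cell at $t_j>t_i$ with probability at most $C\varepsilon(t_j-t_i)^{-1/2}$. Summing over $j$ gives $\E N^2\le(1+CL)\E N$. Since $L\to\infty$,
\[
\p(N\ge1)\ge(\E N)^2/\E N^2\ge c_0
\]
for all sufficiently fine meshes, where $c_0>0$ does not depend on $\eta$.

Let $\tau_1$ be the first meeting time from $a$ on, and let $\tau_{j+1}$ be the first from $\tau_j+\eta$ on. The probability that $\tau_m+\eta<a'$ and no cell is shared is at most $(1-c_0)^m$. Just after $\tau_1$, the difference of the two paths is a Lipschitz function plus a Brownian motion run at a speed bounded above and below. By the law of the iterated logarithm, its zeros accumulate at $\tau_1$ from the right. Hence $\p(\tau_1<a'\le\tau_m+\eta)\to0$ as $\eta\to0$. Letting the mesh vanish, then $\eta\to0$, then $m\to\infty$ proves the claim.

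\emph{Step 2: the weights converge.} Fix $t\in(0,T]$ and cut $[0,t]$ into $2^m$ equal intervals. Almost surely no meeting occurs at an endpoint. By Lemma \ref{lem:polar}, with probability tending to one as $m\to\infty$, each interval contains meetings of at most one pair. A pair that does not meet in a closed interval shares no cell there once $\varepsilon$ is small. Fix $m$ and work on this event. By Step 1, outside a set of vanishing probability, the product of the $\mathsf A_i$ over each interval is the averaging matrix of the pair that meets there, or the identity if there is none.

Thus $\p(w^{(i)}=w_t)\to1$, where $t_i$ is the last grid time before $t$. Part (iii) follows from \eqref{eq:disc} by bounded convergence.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:umvu}}
Let $\Lambda=\sum_{k=0}^n\int_0^{\zeta^k}\delta_{Y^k_t}\dd t$ be the total occupation measure on $E$. The next lemma holds in both settings and in every dimension.

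\begin{lemma}\label{lem:complete}
If $U$ and $U'$ are unbiased, then $\E[U\mid\Lambda]=\E[U'\mid\Lambda]$ in every model.
\end{lemma}
\begin{proof}
Let $f\ge0$ be smooth on $E$, and put $\psi(y)=\E_y\exp(-\int_0^\zeta f(Y_t)\dd t)$. Let $\mathcal L$ be the generator of the unkilled process $Y$, and read $\rho=0$ in Setting F. Then $\psi$ is smooth and positive, and $(\mathcal L-\rho-f)\psi=-\rho$.

Tilt $P_y$ by $\exp(-\int_0^\zeta f(Y_t)\dd t)/\psi(y)$. On $\{t<\zeta\}$ the density process is $\exp(-\int_0^tf(Y_s)\dd s)\psi(Y_t)/\psi(y)$. So the tilted process is Markov, with generator
\[
\varphi\mapsto\psi^{-1}(\mathcal L-\rho-f)(\psi\varphi)=\mathcal L\varphi+(\sigma\sigma^\top\nabla\log\psi)\cdot\nabla\varphi-(\rho/\psi)\varphi .
\]
Hence the law of the data, tilted by $e^{-\Lambda(f)}$ and normalized, is the law of the data in another model. That model has drift $b+\sigma\sigma^\top\nabla\log\psi$, termination rate $\rho/\psi$, and initial density proportional to $\psi\nu$. Therefore $\E[(U-U')e^{-\Lambda(f)}]=0$. The bounded variables $e^{-\Lambda(f)}$ are closed under multiplication and generate $\sigma(\Lambda)$. The monotone class theorem completes the proof.
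\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:umvu}]
At a jump of $w$, weight moves between two episodes at the same position. So the measure $\pi_t=\sum_kw^k_t\delta_{Y^k_t}$ is weakly continuous in $t$. The continuous process $\pi_t(J)+\int_0^t\pi_s(r)\dd s$ runs from $J(o)$ to $\JTD$, and between the jumps of $w$ its differential is $\sum_kw^k_t\dd M^k_t$. This proves \eqref{eq:mart}. Unbiasedness follows because $w$ is bounded.

Next we show that $\JTD$ is a function of $\Lambda$. The support of $\Lambda$ is the union of the graphs of the episodes. Restrict to the Borel set of full measure on which Lemma \ref{lem:polar} holds and no meeting occurs at a dyadic multiple of $T$. Over each interval of a sufficiently fine dyadic partition, every connected component of the support is either one graph or the union of two graphs that meet. In both cases, the total weight at the left endpoints of the component is shared equally among its right endpoints.

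So two data sets with the same $\Lambda$ have the same $\pi_t$ at dyadic times, hence at all times, hence the same $\JTD$. By (F2) and Lemma \ref{lem:complete},
\begin{equation}\label{eq:rb}
\JTD=\E[U\mid\Lambda]\quad\text{for every unbiased }U .
\end{equation}
Jensen's inequality gives the result.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:rate}}
\begin{proof}
We use Theorem \ref{thm:splice}, whose proof below does not depend on the present theorem. By \eqref{eq:rb},
\[
\Var(\JTD)+\E(\JS-\JTD)^2=\Var(\JS)\le C/n .
\]
Since $n\Var(\JS)\to V$, Proposition \ref{prop:cr} gives $n\Var(\JTD)\to V$ and $n\E(\JS-\JTD)^2\to0$. The normal limit follows from that of $\JS$.

Given $X^0_t$, the problem on $[t,T]$ has the same form, with initial density $\mu(t,\cdot)$. The constant obtained in Step 3 of the proof of Theorem \ref{thm:splice} depends only on $T$, on $\sup q$, on the upper and lower bounds for $\mu$, and on the constants in Lemma \ref{lem:green}(a),(c). It is therefore uniform in $(t,X^0_t)$. Integrating over $t$ gives the second bound.
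\end{proof}

\subsection*{Proof of Theorem \ref{thm:adm}}
\begin{proof}
Fix $L>0$, and for a drift $b'$ put
\[
\Psi(b')=\E'\big[(U-J'(o))^2\wedge L\big]-\lambda\Var'(G^0).
\]
Since $G^0$ is bounded, $\Psi$ is continuous in the law of the data for the total variation distance. A bounded measurable drift is a bounded almost everywhere limit of smooth drifts. The corresponding laws converge in total variation, by Girsanov's theorem and Pinsker's inequality. So the supremum of $\Psi$ is unchanged if we admit all bounded measurable drifts.

In the given model, let $t_i=iT/K$ and $Z_i=X^0_{t_i}+N_i/K$ modulo $1$, for $i=1,\dots,K$, with independent standard Gaussian vectors $N_i$. Let $\phi$ be the density of the noise on $\T^d$, which is smooth and positive. Given $Z=z$, episode $0$ is a diffusion with volatility $\sigma$ and the bounded drift
\[
b+\sigma\sigma^\top\nabla\log\psi^z,\qquad \psi^z(t,y)=\E\Big[\prod_{t_i>t}\phi(z_i-X_{t_i})\,\Big|\,X_t=y\Big].
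\]
Let $\gamma^z$ be the step function equal to $z_i$ on $(t_{i-1},t_i]$ and to $x$ at time $0$. Choose $\eta_K\to0$ so slowly that $\p(\sup_t|X^0_t-\gamma^Z_t|\le\eta_K)\to1$. Define $b^z$ to be the drift above inside the tube $\{(t,y):|y-\gamma^z_t|\le\eta_K\}$, and to be $b$ outside it.

Let $\p_K$ be the law of $(Z,\bo)$ obtained by drawing $Z$ from its marginal law and then drawing all episodes with drift $b^Z$. Let $\Omega_K$ be the event that episode $0$ stays in the tube and the others never enter it. On $\Omega_K$, the Girsanov density of episode $0$ under $b^z$ equals that of its conditional law given $Z=z$, and the Girsanov densities of the other episodes equal one. Hence $\p_K$ and $\p$ agree on the subsets of $\Omega_K$. By Lemma \ref{lem:polar}, $\p(\Omega_K)\to1$. So the total variation distance between $\p_K$ and $\p$ tends to zero.

The return computed along $\gamma^Z$ is a bounded function of $Z$. Its $L^2$ distance from $G^0$ tends to zero under $\p$, and hence also under $\p_K$. The value $J^Z(o)$ under drift $b^Z$ equals $\E_K[G^0\mid Z]$, so $\E_K(G^0-J^Z(o))^2\to0$. The map $u\mapsto u^2\wedge L$ is bounded and Lipschitz. Therefore
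\[
\sup\Psi\ge\E_K\big[(U-J^Z(o))^2\wedge L\big]-\lambda\E_K\big(G^0-J^Z(o)\big)^2\longrightarrow\E\big[(U-G^0)^2\wedge L\big].
\]
Finally let $L\to\infty$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:splice}}
We need two lemmas. Let $g^\lambda$ be the Green function with the extra discount $e^{-\lambda s}$, so that $g^0=g$.

\begin{lemma}\label{lem:green}
In low dimension, for each $\lambda\ge0$ and uniformly in $y$:
\begin{enumerate}[(a)]
\item $\|g^\lambda(y,\cdot)\|_{L^{5/2}(E)}\le C$;
\item $|\nabla_zg^\lambda(y,z)|\le C|y-z|^{-3}$ for $z\ne y$, the gradient being taken in all coordinates of $E$;
\item $\E_y\big[(g(y,Y_s)+g(Y_s,y))\one_{s<\zeta}\big]\le Cs^{-1/2}$ for $0<s\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use (F1). In Setting F, $g$ is the transition density, extended by zero to nonpositive elapsed times. The integral of $g^{5/2}$ is at most $C\int_0^Ts^{-3/4}\dd s$, which gives (a). The derivatives are at most $Cs^{-3/2}e^{-c|x-x'|^2/s}\le C\min\{s^{-3/2},|x-x'|^{-3}\}$, which gives (b). In (c), the first term is at most $Cs^{-1/2}$ and the second is zero.

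In Setting H, the killed density at time $s$ has $L^{5/2}$ norm at most $Cs^{-3d/10}e^{-cs}$. This is integrable for $d\le3$, which gives (a). Integrating the gradient bound over time gives (b). Finally, $g(y,z)$ is at most $C$, $C(1+|\log|y-z||)$ and $C|y-z|^{-1}$ for $d=1,2,3$ respectively. Integrating these against the Gaussian upper bound gives (c).
\end{proof}

For a function $a(\omega,s)$ and an episode law $P$, define the densities $\mu_a$ and $\Gamma_a$ by
\begin{align*}
\int f\mu_a&=\E\int_0^\zeta a(\omega,s)f(\omega_s)\dd s,\\
\iint f\,\Gamma_a&=\E\int_0^\zeta\!\!\int_0^\zeta a(\omega,s)a(\omega,s')f(\omega_s,\omega_{s'})\dd s\,\dd s' .
\end{align*}
For a function $a'(\omega',t)$ they are taken under $P'$. Thus $\mu_1$ is $g(o,\cdot)$ under $P_o$ and $\mu$ under $P_\nu$, and
\[
\Gamma_1(z,z')=\mu_1(z)g(z,z')+\mu_1(z')g(z',z).
\]
By Lemma \ref{lem:green}(a), $\mu_a\in L^2(E)$ and $\Gamma_a\in L^2(E^2)$ for bounded $a$. Write $\alpha(a,a')=\int a(\omega,s)a'(\omega',t)\alpha(\dd s,\dd t)$, and likewise for $\alpha_j$.

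\begin{lemma}\label{lem:alpha}
In the situation of Proposition \ref{prop:splice}, the measures $\alpha_j$ converge weakly almost surely. For bounded measurable $a,a'$ we have $\alpha_j(a,a')\to\alpha(a,a')$ in $L^2$, and
\begin{gather}
\E\,\alpha(a,a')=\langle\mu_a,\mu_{a'}\rangle,\qquad \E\,\alpha(a,a')^2=\langle\Gamma_a,\Gamma_{a'}\rangle,\label{eq:moments}\\
\E[\alpha(a,a')\mid\omega]=\int_0^\zeta a(\omega,s)\mu_{a'}(\omega_s)\dd s .\label{eq:cond}
\end{gather}
If $P'=P_\nu$, then for all $v>0$,
\begin{equation}\label{eq:small}
\|\alpha([0,v]\times\mathbb R_+)\|_{L^2}\le C\min\{v^{3/4},1\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $Q_j$ be the orthogonal projection of $L^2(E)$ that averages over the cells of $\mathcal D_j$. By independence,
\[
\E\,\alpha_j(a,a')=\langle Q_j\mu_a,\mu_{a'}\rangle,\qquad
\E[\alpha_j(a,a')\alpha_k(a,a')]=\langle(Q_j\otimes Q_k)\Gamma_a,\Gamma_{a'}\rangle .
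\]
Hence $\alpha_j(a,a')$ converges in $L^2$ to a variable $I(a,a')$ with the moments in \eqref{eq:moments}, and
\begin{equation}\label{eq:err}
\E\big(I(a,a')-\alpha_j(a,a')\big)^2=\big\langle\big((1-Q_j)\otimes(1-Q_j)\big)\Gamma_a,\Gamma_{a'}\big\rangle .
\end{equation}

We claim that $\sup_y\|(1-Q_j)g^\lambda(y,\cdot)\|_{L^2}\le C2^{-cj}$. Let $B$ be the union of the cells within distance $2^{-j/6}$ of $y$. Outside $B$, Lemma \ref{lem:green}(b) bounds the function by $C2^{-j/2}$. On $B$, H\"older's inequality and Lemma \ref{lem:green}(a) bound its $L^2$ norm by $C|B|^{1/10}$. This proves the claim.

For $a=e^{-\lambda s}$ and an episode started from $y$,
\[
\Gamma_a(z,z')=g^{2\lambda}(y,z)g^\lambda(z,z')+g^{2\lambda}(y,z')g^\lambda(z',z).
\]
Under $P_\nu$ we average this over $y$. By the claim, \eqref{eq:err} is summable in $j$ when $a=e^{-\lambda s}$ and $a'=e^{-\lambda't}$. So almost surely $\alpha_j(e^{-\lambda s},e^{-\lambda't})$ converges for all integers $\lambda,\lambda'\ge0$. By the Stone--Weierstrass theorem, $\alpha_j$ converges weakly on the compact set $[0,\zeta]\times[0,\zeta']$.

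It follows that $I(a,a')=\alpha(a,a')$ for $a=H(\omega)e^{-\lambda s}$ and $a'=H'(\omega')e^{-\lambda't}$ with $H,H'$ bounded. If $a_m\to a$ boundedly and pointwise, then $\E\,I(a_m-a,a')^2=\langle\Gamma_{a_m-a},\Gamma_{a'}\rangle\to0$ by dominated convergence. The monotone class theorem, applied to $a$ and then to $a'$, gives $I=\alpha$ for all bounded measurable arguments. Replacing $a$ by $H(\omega)a$ in the first moment formula gives \eqref{eq:cond}.

Finally, let $P'=P_\nu$ and $v\le1$. By \eqref{eq:moments}, the Markov property and Lemma \ref{lem:green}(c),
\[
\E\,\alpha([0,v]\times\mathbb R_+)^2\le C\,\E\iint_{0<s<s'<v\wedge\zeta}\big[g(\omega_s,\omega_{s'})+g(\omega_{s'},\omega_s)\big]\dd s\,\dd s'\le Cv^{3/2}.
\]
For $v>1$ use the bound on the total mass given by \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:splice}]
Only the invariance remains to be shown. Call $\xi$ a \emph{test function} if $\xi_s$ is a measurable function of $\omega|_{[0,s]}$ for $s\le\zeta$ and is zero afterwards. Let $a(\omega,s)=\xi_s\gamma(\theta_s\omega)$, with $\xi$ and $\gamma$ bounded. The Markov property gives
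\begin{equation}\label{eq:markov}
\mu_a(z)=\mu_\xi(z)\,\E_z\gamma .
\end{equation}
With $a'$ of the same form, \eqref{eq:moments} yields
\[
\E\,\alpha(a,a')=\int_E\mu_\xi(z)\,\mu_{\xi'}(z)\,\E_z\gamma\;\E_z\gamma'\,\dd z .
\]
This is unchanged when $\gamma$ and $\gamma'$ are exchanged. Such products determine a finite measure on the two pasts and the two futures, so the measure is invariant under the splice.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:splice}}
\begin{proof}
\emph{Step 1: the estimator is a projection.} By Proposition \ref{prop:splice}, the measure $m^{kl}=\p(\dd\bo)\alpha^{kl}(\dd s,\dd t)$ is invariant under the splice of episodes $k$ and $l$. When the chain starts from $\p$, its accepted moves have the law $\sum_{k<l}m^{kl}/\max\{A(\bo),A(\tilde\bo)\}$. This is symmetric in $\bo$ and $\tilde\bo$, so $\mathsf P$ is reversible for $\p$ in every model.

By (F3), $\JS=\Pi G^0$, where $\Pi$ is the orthogonal projection onto the fixed functions of $\mathsf P$. Constants are fixed, so $\JS$ is unbiased and $\Var(\JS)\le\Var(G^0)$. If $F$ is fixed, its Dirichlet form $\langle F,(1-\mathsf P)F\rangle$ vanishes. Hence $F(\tilde\bo)=F(\bo)$ holds $m^{kl}$-almost everywhere, for all $k<l$.

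For a bounded function $\Phi(\omega,s)$ define
\[
D_\Phi(\omega,\omega')=\int\frac{\Phi(\omega,s)-\Phi(\tilde\omega,s)}{\mu(\omega_s)}\,\alpha(\dd s,\dd t).
\]
This variable is in $L^2$, and its integrand changes sign under the splice. Let $k\neq l$, and let $H$ be a bounded function of the episodes other than $k,l$. Invariance of $m^{kl}$ shows that $D_\Phi(\omega^k,\omega^l)H$ is orthogonal to every fixed function. That is,
\begin{equation}\label{eq:kill}
\Pi\big[D_\Phi(\omega^k,\omega^l)H\big]=0 .
\end{equation}

\emph{Step 2: conditional means of $D_\Phi$.} From now on $\omega'$ has law $P_\nu$. For bounded $\Psi$,
\[
\E\Big[\int\Psi(\omega,s,\theta_t\omega')\,\alpha(\dd s,\dd t)\,\Big|\,\omega\Big]=\int_0^\zeta\mu(\omega_s)\int\Psi(\omega,s,\omega'')P_{\omega_s}(\dd\omega'')\,\dd s .
\]
For product functions this follows from \eqref{eq:cond} and \eqref{eq:markov}, and it extends by the monotone class theorem. By the Markov property we obtain
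\begin{equation}\label{eq:first}
\E[D_\Phi\mid\omega]=\int_0^\zeta\big(\Phi(\omega,s)-\E[\Phi(\omega,s)\mid\f_s]\big)\dd s .
\end{equation}

Let $\delta_v=M_v-M_0$ be the TD error over a window of length $v$. It is bounded, $\E_z\delta_v=0$ for all $z$, and $\delta_v(\theta_s\omega)=M_{s+v}-M_s$ for $s<\zeta$. For a test function $\xi$ put $\xi^{[v]}_u=\int_{(u-v)^+}^u\xi_s\dd s$. Integration by parts and Young's convolution inequality give
\begin{equation}\label{eq:trace}
\int_0^\zeta\xi_s\delta_v(\theta_s\omega)\dd s=\int\xi^{[v]}\dd M,\qquad
\E\int_0^\infty\big(\xi^{[v]}_u\big)^2\dd u\le v\,\E\Big(\int|\xi_s|\dd s\Big)^2 .
\end{equation}
For bounded $\xi$, write $D_{\xi,v}$ for $D_\Phi$ with $\Phi=\xi_s\delta_v(\theta_s\omega)$, so that
\[
D_{\xi,v}=\int\frac{\xi_s}{\mu(\omega_s)}\big[\delta_v(\theta_s\omega)-\delta_v(\theta_t\omega')\big]\alpha(\dd s,\dd t).
\]
Use \eqref{eq:first}, and then \eqref{eq:markov} and \eqref{eq:cond} with the roles of the episodes exchanged. This gives
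\begin{equation}\label{eq:proj}
\E[D_{\xi,v}\mid\omega]=\int\xi^{[v]}\dd M,\qquad
\E[D_{\xi,v}\mid\omega']=-\int\bar\xi^{[v]}\dd M',\qquad
\bar\xi_t:=\frac{\mu_\xi(\omega'_t)}{\mu(\omega'_t)}\one_{t\le\zeta'} .
\end{equation}
Here $M'$ is the martingale of $\omega'$, and $\mu_\xi$ is computed under the law of $\omega$.

\emph{Step 3: the bound $C/n$.} Let $\omega$ have law $P_o$. Take the test function $\chi_v(s)=\one_{s\le v\wedge\zeta}$, and put $D_v=D_{\chi_v,v}$.

If $\alpha$ is replaced by $\alpha_j$, each of the two terms of $D_v$ has the form of the left side of \eqref{eq:trace} for one of the episodes. Its test function depends also on the other episode, which is independent and can be conditioned on. That test function is nonnegative, with integral at most $C\alpha_j([0,v]\times\mathbb R_+)$. Apply It\^o's isometry and \eqref{eq:trace}, let $j\to\infty$ by Lemma \ref{lem:alpha}, and use \eqref{eq:small}. We obtain
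\begin{equation}\label{eq:Dv}
\|D_v\|_{L^2}\le C\sqrt v\,\min\{v^{3/4},1\}.
\end{equation}
The same bound holds for the $L^2$ norm of $\bar\chi_v^{[v]}$. This follows from \eqref{eq:trace}, because $\int\bar\chi_v(t)\dd t=\E[\alpha(\chi_v/\mu,1)\mid\omega']$. It also holds for $\chi_v^{[v]}$, because $\int\chi_v(s)\dd s=v\wedge\zeta$.

The right side of \eqref{eq:Dv} is integrable against $\varpi(\dd v)=\dd v/(v^2\log4)$ on $(0,\infty)$. So we may define, as Bochner integrals in $L^2$,
\[
D=\int D_v\,\varpi(\dd v),\qquad \beta=\int\bar\chi_v^{[v]}\,\varpi(\dd v).
\]
The measure $\varpi$ is chosen so that, for $0<u\le\zeta$,
\begin{equation}\label{eq:one}
\int\chi_v^{[v]}(u)\,\varpi(\dd v)=\frac1{\log4}\Big[\int_{u/2}^u\frac{2v-u}{v^2}\dd v+\int_u^\infty\frac u{v^2}\dd v\Big]=1 .
\end{equation}
Therefore \eqref{eq:proj} gives
\[
\E[D\mid\omega]=G(\omega)-J(o),\qquad \E[D\mid\omega']=-\int\beta\,\dd M' .
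\]

Let $\mathcal H=\{R\in L^2(P_o\otimes P_\nu):\E[R\mid\omega]=0\}$. The map $S_nR=n^{-1/2}\sum_{l=1}^nR(\omega^0,\omega^l)$ is an isometry from $\mathcal H$ into $L^2(\p)$. Put $R_0=G(\omega)-J(o)-D\in\mathcal H$. By \eqref{eq:kill}, $\Pi D(\omega^0,\omega^l)=0$ for each $l$, and so
\begin{equation}\label{eq:key}
\sqrt n\,\big(\JS-J(o)\big)=\Pi S_nR_0 .
\end{equation}
Hence $\Var(\JS)\le\|R_0\|_{L^2}^2/n\le\|D\|_{L^2}^2/n$.

\emph{Step 4: two negligible components.} Let $\mathcal N=\{R\in\mathcal H:\|\Pi S_nR\|_{L^2}\to0\}$. This is a closed subspace, because the maps $\Pi S_n$ are contractions. We use the following elementary fact. Suppose $B(\omega^0,\omega^k,\omega^l)\in L^2$ has mean zero given $(\omega^0,\omega^k)$ and also given $(\omega^0,\omega^l)$. Then terms with different index sets $\{k,l\}$ are orthogonal, so
\begin{equation}\label{eq:degen}
\Big\|\frac1{\sqrt n\,(n-1)}\sum_{1\le k\ne l\le n}B(\omega^0,\omega^k,\omega^l)\Big\|_{L^2}^2\le\frac{2\|B\|_{L^2}^2}{n-1}.
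\end{equation}

\emph{(a) If $R\in\mathcal H$ and $\E[R\mid\omega']=0$, then $R\in\mathcal N$.} It suffices to treat $R=F(\omega)H(\omega')$ with $F,H$ bounded and centered. Take $\Phi=\eta^{-1}\one_{s\le\eta}F(\omega)$. Since $\E[F\mid\f_s]=F$ on $\{s\ge\zeta\}$, \eqref{eq:first} gives
\[
F_\eta:=\E[D_\Phi\mid\omega]=F-\frac1\eta\int_0^\eta\E[F\mid\f_s]\dd s .
\]
Apply \eqref{eq:degen} to $B=[D_\Phi(\omega^0,\omega^k)-F_\eta(\omega^0)]H(\omega^l)$, and then apply $\Pi$ and \eqref{eq:kill}. This shows that $F_\eta H\in\mathcal N$. By Blumenthal's zero--one law, $F_\eta\to F$ in $L^2$ as $\eta\to0$.

\emph{(b) If $\xi$ is a square-integrable test function with $\mu_\xi=0$ under $P_\nu$, then $\int\xi(\omega')\dd M'\in\mathcal N$.} First let $\xi$ be bounded, and let both episodes have law $P_\nu$. By \eqref{eq:proj}, the two conditional means of $D_{\xi,v}$ are $H_v(\omega)=\int\xi^{[v]}\dd M$ and $0$. Apply \eqref{eq:degen} to $B=D_{\xi,v}(\omega^k,\omega^l)-H_v(\omega^k)$, and use \eqref{eq:kill}. This shows that $H_v(\omega')\in\mathcal N$. As $v\to0$, $H_v/v\to\int\xi\,\dd M$ in $L^2$, by Lebesgue's differentiation theorem and dominated convergence.

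For general $\xi$, note that $\xi\mapsto(\mu_\xi/\mu)(\omega_s)$ is the conditional expectation given the current state under the finite measure $P_\nu(\dd\omega)\one_{s<\zeta}\dd s$. Truncating $\xi$ and subtracting the conditional expectation of the truncation gives bounded test functions of the same kind. They converge to $\xi$ in $L^2$.

\emph{Step 5: the limit.} We compute $\mu_\beta$ under $P_\nu$. Let $f$ be bounded, and put $f_v(z)=\E_z\int_0^{v\wedge\zeta}f(Y_u)\dd u$. Using the Markov property in the first and last steps,
\[
\E_\nu\int_0^\zeta\bar\chi_v^{[v]}(u)f(Y_u)\dd u
=\E_\nu\int_0^\zeta\bar\chi_v(t)f_v(Y_t)\dd t
=\int_E\mu_{\chi_v}f_v\,\dd z
=\E_o\int_0^\zeta\chi_v^{[v]}(u)f(Y_u)\dd u .
\]
Integrating against $\varpi$ and using \eqref{eq:one} gives $\mu_\beta=g(o,\cdot)$.

Put $\xi^*_t=g(o,Y_t)/\mu(Y_t)$ and $R^*=\int\xi^*\dd M'$. Then $\mu_{\beta-\xi^*}=0$ and $\|R^*\|_{L^2}^2=V$. Moreover,
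\[
R_0-R^*=\big(R_0-\E[R_0\mid\omega']\big)+\int(\beta-\xi^*)\dd M' ,
\]
which lies in $\mathcal N$ by (a) and (b). By \eqref{eq:key}, $\sqrt n(\JS-J(o))-\Pi S_nR^*\to0$ in $L^2$.

Proposition \ref{prop:cr} now gives $\liminf_n\|\Pi S_nR^*\|_{L^2}^2\ge V=\|S_nR^*\|_{L^2}^2$. Since $\Pi$ is an orthogonal projection, $(1-\Pi)S_nR^*\to0$ in $L^2$. This proves \eqref{eq:lin}, and the central limit theorem gives the normal limit.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:four}}
\begin{proof}
We first recall why the ranges of two episodes $k\ne l$ are almost surely disjoint. We may take $l\ge1$. Cut a bounded time interval into equal pieces. The expected sum of the squared diameters of their images under $X^k$ stays bounded as the pieces shrink. By Fatou's lemma, the range $\mathcal R$ of episode $k$ has finite $2$-dimensional Hausdorff measure. As $d\ge4$, it has finite $(d-2)$-dimensional Hausdorff measure.

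Condition on $\mathcal R$. Let $\eta$ be the subprobability law of the point at which episode $l$ first enters $\mathcal R$ before it terminates. Entering exactly at termination has probability zero, because the lifetime has a density given the unkilled path. By the strong Markov property, $\int g(y,z)\eta(\dd y)\le\mu(z)$ for almost every $z$. By (F1), $g(y,z)\ge c|y-z|^{2-d}$. So the potential $z\mapsto\int|y-z|^{2-d}\eta(\dd y)$ is bounded almost everywhere, and by lower semicontinuity it is bounded everywhere. Then (F4), applied in local charts, gives $\eta=0$.

The support of $\Lambda$ is therefore a disjoint union of $n+1$ compact connected sets. The return $G^0$ is the integral of $r$ against $\Lambda$ over the component that contains $x$. By (F2), $G^0$ is almost surely a measurable function of $\Lambda$. Lemma \ref{lem:complete} gives $G^0=\E[U\mid\Lambda]$ for every unbiased $U$, and Jensen's inequality completes the proof.
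\end{proof}

\end{document}
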